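\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\ED}{\mathbb{E}_{\mathrm{D}}}
\newcommand{\EP}{\mathbb{E}_{\mathrm{P}}}
\newcommand{\ER}{\mathbb{E}_{R,Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Convergence Rates for \\ Gradient Boosted Binary Histogram Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence rates that Hang, Huang, Cai, Yang and Lin state for the \textit{Gradient Boosted Binary Histogram Ensemble} (GBBHE), in particular the rate $n^{-1/(2+d\log 2)}$ in the space $C^{1,0}$. Their argument passes through VC dimension, the entropy of convex hulls, local Rademacher averages and Talagrand's inequality. We replace all of these by Hoeffding's inequality for a finite set of functions. We also find that the $C^{1,0}$ theorem needs a correction when the number $K_n$ of histograms per iteration is large. With the published regularization parameter, it holds if and only if $K_n=O(n^{1/((d+2)(2+d\log 2))})$. Once that parameter is divided by $K_n$, it holds without this restriction.
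\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient boosting \citep{friedman2001} builds a regressor by adding up many simple ones. A common way to study it, used for instance by \citet{blanchard2003}, is to analyze the minimizer of a penalized empirical risk over such sums. \citet{cai2020} did this for randomly transformed histograms. \citet{hang2021} then turned to binary histograms, whose cells arise from repeated midpoint splits, and let each of the $T$ summands be an average of $K$ histograms. Their main theorem states that this estimator, GBBHE, has excess risk of order at most $n^{-1/(2+d\log 2)}$ when the regression function has a bounded gradient and $TK$ is of order $n^{1/(8+4d\log 2)}$. Its proof uses a long chain of results from empirical process theory.

The aim of this paper is to remove that chain. A histogram with $2^p$ cells and values in $[-1,1]$ is a convex combination of the $2^{2^p}$ histograms with values $\pm1$. Given the partitions, GBBHE therefore fits a linear combination from a \emph{finite} dictionary, and its penalty controls the $\ell_1$-norm of the coefficients. The elementary slow-rate argument for the Lasso then gives a sample error of order $\sqrt{2^p/n}$. The approximation error is of order $e^{-p/d}$, and these two quantities balance exactly at the stated rate.

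Our contributions are the following.

\textit{(i)} We derive the convergence rates in $C^{0,\alpha}$ and $C^{1,0}$, with and without ensembles, from one oracle inequality. Its proof uses no concentration result other than Hoeffding's inequality. We keep the estimator, its data-dependent depth and the almost sure form of the conclusion, and we do not need to clip the estimator.

\textit{(ii)} The $C^{1,0}$ theorem, as published, is false for some choices of $T$ and $K$, for instance $T=1$ when $d\ge3$. We prove it for every choice for which it is true and give a counterexample for all the others. We also prove the claimed rate for all choices after one parameter is rescaled.

Section \ref{sec:method} recalls the estimator, Section \ref{sec:results} states the theorems, and Section \ref{sec:comments} relates the argument to earlier work. The error analysis is laid out in Section \ref{sec:error}, and all proofs are in Section \ref{sec:proofs}.

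\section{Methodology}\label{sec:method}

This section fixes the notation and recalls the construction of \citet{hang2021}.

\subsection{Notations}

Let $r,M>0$ and $\mathcal{X}:=[-r/\sqrt d,r/\sqrt d]^d$. The sample $D$ consists of the first $n\ge2$ terms of an i.i.d.\ sequence with law $\mathrm{P}$ on $\mathcal{X}\times[-M,M]$. For a function $u$ of $(x,y)$, we write $\EP u$ for its mean and $\ED u$ for its sample mean. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants $C$ may change from line to line, but never depend on $n$, the sample or the partitions. Finally, $a_+:=\max\{a,0\}$, and $\log$ is the natural logarithm.

\subsection{Least Square Regression}

The Bayes decision function is $f^*(x):=\mathbb{E}(Y\mid X=x)$, and the excess risk of $f$ is
\[
\cE(f):=\EP(y-f)^2-\EP(y-f^*)^2=\EP(f-f^*)^2 .
\]
Clipping $f$ to $[-M,M]$ cannot increase $\cE(f)$. Hence our upper bounds also hold for the clipped estimator, which is the one considered by \citet{hang2021}.

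\subsection{Binary Histogram for Regression}

Draw a rotation $R$ from any fixed distribution, and note that $R\mathcal{X}\subset[-r,r]^d$. Starting from the box $[-r,r]^d$, halve every current box along a coordinate drawn uniformly from $\{1,\ldots,d\}$, independently of everything else. After $p$ rounds there are $2^p$ boxes. Their preimages under $R$, intersected with $\mathcal{X}$, are the \emph{cells of depth $p$}. A \emph{histogram of depth $p$} is a function $\mathcal{X}\to[-M,M]$ that is constant on each of these cells.

We take $N:=TK$ independent copies of this construction, indexed by $I:=\{1,\ldots,T\}\times\{1,\ldots,K\}$ and independent of the sample. Probability and expectation over all rotations $R$ and split coordinates $Z$, with the sample held fixed, are denoted by $\mathrm{P}_{R,Z}$ and $\ER$.

\subsection{Gradient Boosted Binary Histogram Ensemble (GBBHE)}

\begin{definition}\label{def:gbbhe}
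Let $\lambda_1,\lambda_2>0$. The GBBHE regressor $\hat f$ is a measurably chosen minimizer of
\begin{equation}\label{eq:objective}
\ED(y-f)^2+\lambda_1\sum_{t=1}^T w_t^2+\lambda_2 4^p,
\qquad
f=\sum_{t=1}^T\frac{w_t}{K}\sum_{k=1}^K f_{t,k},
\end{equation}
over all depths $p\ge1$, weights $w_t\in\mathbb{R}$, and histograms $f_{t,k}$ of depth $p$ on the partition with index $(t,k)$. The case $K=1$ is called GBBH.
\end{definition}

Dividing $y$ and $f$ by $M$ only replaces $\lambda_i$ by $\lambda_i/M^2$. Since all parameters will be specified up to constant factors, we take $M=1$ from now on.

\section{Theoretical Results}\label{sec:results}

After stating the smoothness assumption, we give the rates in $C^{0,\alpha}$ and then the main theorem in $C^{1,0}$. In each statement, \emph{almost surely for large $n$} means that for almost every sample sequence the bound holds from some $n$ on.

\subsection{Fundamental Assumption}

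\begin{definition}
Fix $c_L>0$. For $0<\alpha\le1$, we write $f\in C^{0,\alpha}$ if $|f(x)-f(x')|\le c_L\|x-x'\|_2^\alpha$ on $\mathcal{X}$. We write $f\in C^{1,0}$ if $f$ is differentiable with $\|\nabla f\|_2\le c_L$. As $\mathcal{X}$ is convex, $C^{1,0}\subset C^{0,1}$.
\end{definition}

Each theorem specifies a number $\gamma\in(0,1]$, from which we define
\[
\eps_n:=n^{-\frac{\gamma}{2\gamma+d\log2}},
\qquad
p_n:=\Bigl\lceil\frac{d\log n}{2\gamma+d\log 2}\Bigr\rceil .
\]
These satisfy
\begin{equation}\label{eq:balance}
e^{-\gamma p_n/d}\asymp\eps_n\asymp\sqrt{2^{p_n}/n},
\qquad
\eps_n4^{-p_n}\asymp n^{-\frac{\gamma+2d\log2}{2\gamma+d\log2}} .
\end{equation}

\subsection{Convergence Rates in $C^{0,\alpha}$}

\begin{theorem}\label{thm:holder}
Let $f^*\in C^{0,\alpha}$ and $\gamma:=1-4^{-\alpha}$. Let $T$ be fixed, and let $K$ be fixed or, more generally, satisfy $\log K\lesssim n\eps_n^2$. If $\lambda_{1,n}\asymp\eps_n$ and $\lambda_{2,n}\asymp\eps_n4^{-p_n}$, then almost surely for large $n$,
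\[
\ER\,\cE(\hat f)\lesssim n^{-\frac{\gamma}{2\gamma+d\log2}} .
\]
\end{theorem}

\subsection{Convergence Rates in $C^{1,0}$}

Here $\gamma:=1$ and $s:=2+d\log2$, so that $\eps_n=n^{-1/s}$.

\begin{theorem}\label{thm:main}
Let $f^*\in C^{1,0}$, or merely $f^*\in C^{0,1}$, and let
\[
T_nK_n\asymp n^{1/(4s)},\qquad \lambda_{2,n}\asymp n^{-(1+2d\log2)/s}.
\]
Then the following hold almost surely for large $n$.
\begin{itemize}
\item[(i)] If $\lambda_{1,n}\asymp n^{-3/(4s)}/K_n$, then
\begin{equation}\label{eq:rate}
\ER\,\cE(\hat f)\lesssim n^{-\frac1{2+d\log2}} .
\end{equation}
\item[(ii)] If $\lambda_{1,n}\asymp n^{-3/(4s)}$ and $\mathrm{P}_X$ is uniform on $\mathcal{X}$, then
\[
\ER\,\cE(\hat f)\lesssim \eps_n+(K_n\eps_n)^{\frac{d+2}{d+1}} .
\]
In particular, \eqref{eq:rate} holds whenever
\begin{equation}\label{eq:threshold}
K_n\lesssim n^{1/((d+2)s)} .
\end{equation}
\end{itemize}
\end{theorem}

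The next theorem shows that condition \eqref{eq:threshold} is necessary.

\begin{theorem}\label{thm:lower}
Take the parameters of Theorem \ref{thm:main}(ii), let $X$ be uniform on $\mathcal{X}$, and let $Y:=f^*(X)$ with $f^*(x):=(x_1+\cdots+x_d)/(r\sqrt d)$. Suppose that \eqref{eq:threshold} fails, so that $K_n^{d+2}\eps_n\to\infty$ along a subsequence. Then almost surely for large $n$ in this subsequence,
\[
\ER\,\cE(\hat f)\gtrsim (K_n\eps_n)^{\frac{d+2}{d+1}}=\eps_n\,(K_n^{d+2}\eps_n)^{\frac1{d+1}},
\]
whether or not $\hat f$ is clipped. Hence \eqref{eq:rate} fails.
\end{theorem}

\begin{remark}[Correspondence with the original statements]
Theorem \ref{thm:holder} contains the theorems in Sections 3.2 and 3.4 of \citet{hang2021}, where the constant also depends on $T$. Theorem \ref{thm:main}(i) with $K_n=1$ contains the upper bound in their Section 3.3. Part (ii) has the parameters of their Section 3.5.\footnote{We read the misprints $4^{\alpha}$ and $2\log 2d$ in their parameter choices as $4^{-\alpha}$ and $2d\log2$.} Their exponents include a further term $\delta=1/(d2^p)$ with $p\asymp\log n$. Since $\delta\log n\to0$, omitting it changes each power of $n$ by a factor $1+o(1)$, which affects neither the hypotheses nor the conclusions. Our proofs also apply word for word if the depth in \eqref{eq:objective} is fixed at $p_n$.
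\end{remark}

\begin{remark}[Effect of ensemble]
The theorem in Section 3.5 of \citet{hang2021} asserts \eqref{eq:rate} in the setting of part (ii) without condition \eqref{eq:threshold}. The bound obtained in its proof contains a term $\lambda_1/T\asymp K_n\eps_n$, which has the claimed order only for bounded $K_n$. Condition \eqref{eq:threshold} is automatic for $d\le2$, but fails for $T_n=1$ and $d\ge3$. Part (i) restores the intended conclusion that only the product $T_nK_n$ matters. Dividing $\lambda_1$ by $K$ amounts to penalizing the squares of the $TK$ individual weights $w_t/K$.
\end{remark}

\section{Comments and Discussions}\label{sec:comments}

\subsection{Comparisons with the Prior Work}

The only earlier proof of these rates that we know is that of \citet{hang2021}. It bounds the VC dimension of tree partitions, passes to covering numbers, and then bounds the entropy of the convex hull by a nested induction \citep[Theorems 2.6.7 and 2.6.9]{vdv1996}. It converts this into entropy numbers and local Rademacher averages. It then adapts a peeling theorem and an oracle inequality based on Talagrand's inequality \citep[Theorems 7.7, 7.16 and 7.20]{steinwart2008}. The later analysis of a related estimator by \citet{hang2021local} also works with entropy numbers and a variance bound.

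Here Lemmas \ref{lem:hoeffding} and \ref{lem:basic} take the place of these steps. The saving has two sources. The partitions do not depend on the data, so only the $N$ partitions actually drawn need to be considered. Moreover, the target rate is of order $\sqrt{2^{p_n}/n}$, so localization is unnecessary. For the approximation error we use only the diameters of the cells, with no Taylor expansion.

\subsection{Comments on Theoretical Results}

The tools we use are known. Controlling an empirical quadratic form on an $\ell_1$-ball by its largest entrywise error goes back at least to \citet{juditsky2000} and \citet{greenshtein2004}. The basic inequality for the Lasso is presented in \citet[Chapter 6]{buhlmann2011}. The closest model for our sample error bound is \citet{chatterjee2013}, who combines these two steps for the constrained Lasso. Lemma \ref{lem:approx} combines the binomial description of the cells in \citet{biau2012}, the decomposition for finite forests in \citet{arlot2014}, and the observation of \citet{klusowski2021} that side lengths should be averaged before they are squared.

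What we add is the reduction of GBBHE to this setting, the treatment of its two penalties, and the threshold \eqref{eq:threshold}. Because the weights are penalized rather than constrained, we need a moment bound for them. We obtain it by the familiar device of using two independent trials.

Like the original theorems, ours concern the minimizer in Definition \ref{def:gbbhe} and not the iterates of the boosting algorithm. We do not revisit the separate lower bound for a single histogram in \citet{hang2021}.

\section{Error Analysis}\label{sec:error}

This section states three lemmas and the oracle inequality to which they lead. Write $\eps:=\eps_n$ and $\mu:=\lambda_1/T$. We assume throughout that $f^*\in C^{0,\alpha}$, that $\gamma\le2(1-2^{-\alpha})$, and that
\begin{equation}\label{eq:standing}
\mu\gtrsim\eps,\qquad
\lambda_24^{p_n}\asymp\eps,\qquad
e^{-(1-4^{-\alpha})p_n/d}\lesssim N\eps,\qquad
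\log N\lesssim n\eps^2 .
\end{equation}
Let $\hat p$ and $\hat w_t$ be the depth and weights of $\hat f$, and put $W:=\sum_t|\hat w_t|$. Then $|\hat f|\le W$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\mu W^2\le\lambda_1\sum_t\hat w_t^2 .
\end{equation}

\subsection{Bounding the Approximation Error Term}\label{sec:approx}

A \emph{competitor of weight $m$}, where $0\le m\le3$, is a function as in \eqref{eq:objective} with depth $p_n$ and all $w_t=m/T$. Its penalty is $\mu m^2+\lambda_24^{p_n}$.

Let $\phi\in C^{0,\alpha}$ with $\|\phi\|_\infty\le1$. For $i\in I$, let $\phi_i$ be the histogram that equals the $\mathrm{P}_X$-average of $\phi$ on each cell of depth $p_n$ of the $i$-th partition, and zero on null cells. For a nonrandom $J\subset I$ with $|J|\ge N/3$, put
\[
\phi_J:=\frac1{|J|}\sum_{i\in J}\phi_i .
\]
This is a competitor of weight $\|\phi\|_\infty N/|J|$: in \eqref{eq:objective}, take $f_i=\phi_i/\|\phi\|_\infty$ for $i\in J$ (with $0/0:=0$) and $f_i=0$ otherwise.

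\begin{lemma}\label{lem:approx}
Uniformly over such $\phi$ and $J$, we have $\ER\,\EP(\phi_J-\phi)^2\lesssim\eps$.
\end{lemma}

\subsection{Bounding the Sample Error Term}\label{sec:sample}

Let the dictionary $\mathcal{S}_p$ consist of the functions $y$ and $f^*$, together with all $\{-1,1\}$-valued histograms of depth $p$ on the $N$ partitions. A function has \emph{mass at most $a$ at depth $p$} if it is a linear combination of elements of $\mathcal{S}_p$ whose coefficients have absolute sum at most $a$. A cube is the convex hull of its vertices, so every histogram has mass at most $1$. Hence the function $f$ in \eqref{eq:objective} has mass at most $\sum_t|w_t|$ at its depth. Put
\[
\tau_p:=\sqrt{8\bigl(2^p+\log(nN)\bigr)/n},
\]
and let $G_n$ be the event that $|\ED(uv)-\EP(uv)|\le\tau_p$ for all $p\ge1$ and $u,v\in\mathcal{S}_p$. By bilinearity, on $G_n$,
\begin{equation}\label{eq:bilinear}
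|\ED(uv)-\EP(uv)|\le ab\,\tau_p
\quad\text{if $u,v$ have masses at most $a,b$ at depth $p$.}
\end{equation}

\begin{lemma}\label{lem:hoeffding}
Given the partitions, $G_n$ has probability at least $1-n^{-4}$.
\end{lemma}

\begin{lemma}\label{lem:basic}
On $G_n$, every competitor $g$ of weight $m$ satisfies
\begin{align}
\mu W^2&\le\cE(g)+\mu m^2+C\eps(1+W)^{4/3},\label{eq:first}\\
\cE(\hat f)+\mu W^2&\le\cE(g)+\mu m^2+C\eps(1+W)^{8/3}.\label{eq:second}
\end{align}
\end{lemma}

\subsection{The Oracle Inequality}\label{sec:oracle}

Since $4/3<2$, inequality \eqref{eq:first} bounds $W$, after which \eqref{eq:second} bounds the risk.

\begin{proposition}\label{prop:oracle}
Almost surely for large $n$, every nonrandom $\phi\in C^{0,\alpha}$ with $\|\phi\|_\infty\le1$ satisfies
\[
\ER\bigl(\cE(\hat f)+\mu W^2\bigr)\le2\,\cE(\phi)+\mu\|\phi\|_\infty^2+C\eps ,
\]
where $C$ does not depend on $\phi$.
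\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof Related to Section \ref{sec:approx}}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Fix $x\in\mathcal{X}$, and let $\Delta_i(x)$ be the diameter of the box of depth $p_n$ that defines the cell of $x$ in the $i$-th partition. These diameters are independent copies of one random variable $\Delta$. Given the rotation, the $p_n$ coordinates split on the way to the box are independent and uniform. Each side therefore has length $2r\cdot2^{-B}$, where $B$ is binomial with parameters $p_n$ and $1/d$. For $0<\beta\le2$, the quantity $\Delta^\beta$ is at most the sum of the $\beta$-th powers of the sides, so
\[
\ER\,\Delta^\beta\le d(2r)^\beta\Bigl(1-\frac{1-2^{-\beta}}d\Bigr)^{p_n}\lesssim e^{-(1-2^{-\beta})p_n/d}.
\]
Independence, \eqref{eq:balance} and \eqref{eq:standing} now give
\begin{align*}
\ER\Bigl(\frac1{|J|}\sum_{i\in J}\Delta_i(x)^\alpha\Bigr)^2
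&\le(\ER\,\Delta^\alpha)^2+\frac{\ER\,\Delta^{2\alpha}}{|J|}\\
&\lesssim e^{-2(1-2^{-\alpha})p_n/d}+\frac{e^{-(1-4^{-\alpha})p_n/d}}N\lesssim\eps .
\end{align*}
As $|\phi_i(x)-\phi(x)|\le c_L\Delta_i(x)^\alpha$ for $\mathrm{P}_X$-almost every $x$, the claim follows by integrating over $x$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:sample}}

\begin{proof}[Proof of Lemma \ref{lem:hoeffding}]
By the inequality of \citet{hoeffding1963}, the average of $n$ i.i.d.\ variables with values in $[-1,1]$ differs from its mean by more than $\tau$ with probability at most $2e^{-n\tau^2/2}$. Since $|\mathcal{S}_p|\le2+N2^{2^p}\le Ne^{2^p}$, the event $G_n$ fails with probability at most
\[
\sum_{p\ge1}N^2e^{2\cdot2^p}\cdot2e^{-4\cdot2^p}(nN)^{-4}\le n^{-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
We first check that the depth penalty absorbs $\tau_p$. With $q:=2^{(p-p_n)/2}$, relations \eqref{eq:balance} and \eqref{eq:standing} give $\tau_p\le C_1\eps(1+q)$ and $\lambda_24^p\ge\eps(c_1q)^4$ for constants $C_1,c_1>0$. Young's inequality $ab\le a^4+b^{4/3}$, with $a=c_1q$ and $b=C_1z/c_1$, yields
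\begin{equation}\label{eq:young}
z\,\tau_p\le\lambda_24^p+C\eps z^{4/3}\qquad\text{for all }p\ge1,\ z\ge1 .
\end{equation}

Let $\xi:=y-f^*$. Compare the objective \eqref{eq:objective} at $\hat f$ and at $g$, expand $(y-f)^2=(\xi-(f-f^*))^2$, and use \eqref{eq:cs}. This gives
\[
\ED(\hat f-f^*)^2+\mu W^2+\lambda_24^{\hat p}
\le\ED(g-f^*)^2+\mu m^2+\lambda_24^{p_n}-2\ED(\xi g)+2\ED(\xi\hat f).
\]
The functions $\xi$, $g$, $g-f^*$ and $\hat f$ have masses at most $2$, $3$, $4$ and $W$. Moreover, $\EP(\xi f)=0$ for every bounded function $f$ of $x$. Since $\tau_{p_n}+\lambda_24^{p_n}\lesssim\eps$, inequality \eqref{eq:bilinear} implies
\begin{equation}\label{eq:basic}
\ED(\hat f-f^*)^2+\mu W^2+\lambda_24^{\hat p}\le\cE(g)+\mu m^2+C\eps+4W\tau_{\hat p}.
\end{equation}
To obtain \eqref{eq:first}, drop the first term and apply \eqref{eq:young} with $z=4(1+W)$. To obtain \eqref{eq:second}, note that the first term is at least $\cE(\hat f)-(1+W)^2\tau_{\hat p}$ by \eqref{eq:bilinear}, and apply \eqref{eq:young} with $z=2(1+W)^2\ge(1+W)^2+4W$.
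\end{proof}

\subsection{Proof Related to Section \ref{sec:oracle}}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
We claim that, for every sample,
\begin{equation}\label{eq:moment}
\ER\bigl((1+W)^4\eins_{G_n}\bigr)\lesssim1 .
\end{equation}
If $N=1$, then $W\le1$, since otherwise the clipped histogram with weight $1$ would have a smaller objective. If $N\ge2$, split $I$ into two sets $J_1,J_2$ of size at least $N/3$. Divide \eqref{eq:first} by $\mu\gtrsim\eps$ and use $C(1+W)^{4/3}\le\frac12W^2+C'$. This shows that $(1+W)^2\lesssim1+\cE(g)/\eps$ on $G_n$ for every competitor $g$. Hence
\[
(1+W)^4\eins_{G_n}\lesssim\bigl(1+\cE(f^*_{J_1})/\eps\bigr)\bigl(1+\cE(f^*_{J_2})/\eps\bigr).
\]
The two factors are independent and have bounded means by Lemma \ref{lem:approx}, which proves \eqref{eq:moment}.

Now apply \eqref{eq:second} to $g=\phi_I$, which has weight $\|\phi\|_\infty$ and satisfies $\cE(g)\le2\cE(\phi)+2\EP(\phi_I-\phi)^2$. By Lemma \ref{lem:approx} and \eqref{eq:moment},
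\[
\ER\bigl((\cE(\hat f)+\mu W^2)\eins_{G_n}\bigr)\le2\,\cE(\phi)+\mu\|\phi\|_\infty^2+C\eps .
\]

It remains to treat the complement of $G_n$. Comparing $\hat f$ with the zero function of depth $\hat p$ gives $\mu W^2\le1$. As $\mu\gtrsim\eps\ge1/n$, we always have $\cE(\hat f)+\mu W^2\le(1+W)^2+1\lesssim n$. By Lemma \ref{lem:hoeffding} and Fubini's theorem, the sum $\sum_nn^2\,\mathrm{P}_{R,Z}(G_n^c)$ has finite expectation over the sample sequence. So almost surely $\mathrm{P}_{R,Z}(G_n^c)\le n^{-2}$ for large $n$, and the complement then contributes at most $C/n\le C\eps$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:results}}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We have $2(1-2^{-\alpha})-\gamma=(1-2^{-\alpha})^2\ge0$ and $\mu\asymp\eps$, and \eqref{eq:standing} follows from the hypotheses and \eqref{eq:balance}. Apply Proposition \ref{prop:oracle} with $\phi=f^*$.
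\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\alpha=\gamma=1$ and $N\asymp\eps^{-1/4}$, so $e^{-3p_n/(4d)}\asymp\eps^{3/4}\asymp N\eps$. Moreover, $\mu\asymp\eps$ in case (i) and $\mu\asymp K_n\eps$ in case (ii). Thus \eqref{eq:standing} holds. With $\phi=f^*$ and $m:=\|f^*\|_\infty\le1$, Proposition \ref{prop:oracle} reads
\begin{equation}\label{eq:final}
\ER\,\cE(\hat f)\le\mu\,\ER(m^2-W^2)+C\eps .
\end{equation}
The right-hand side is at most $\mu+C\eps$, which proves (i).

For (ii), we show that $W$ can fall below $m$ only at a cost in risk. Let $h:=(m-W)_+$, choose $x_0\in\mathcal{X}$ with $|f^*(x_0)|=m$, and put $\theta:=h/(1+4rc_L)\le1$. The cube $x_0+\theta(\mathcal{X}-x_0)\subset\mathcal{X}$ contains $x_0$, has probability $\theta^d$ and has diameter $2r\theta$. On this cube $|f^*|\ge m-h/2$, while $|\hat f|\le W$. Hence $\cE(\hat f)\ge\theta^dh^2/4\gtrsim h^{d+2}$, and Young's inequality gives
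\[
\mu(m^2-W^2)\le2\mu h\le C\mu\,\cE(\hat f)^{\frac1{d+2}}\le\tfrac12\cE(\hat f)+C\mu^{\frac{d+2}{d+1}} .
\]
Substituting this into \eqref{eq:final} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The function $\psi(a):=\EP(f^*-a)_+^2$ is convex and nonincreasing. For $0<h\le1/d$, the set $\{f^*\ge1-h\}$ is a simplex at a corner of $\mathcal{X}$ with edges proportional to $h$. By scaling, $\psi(1-h)=c_dh^{d+2}$ for a constant $c_d>0$.

Define $h$ by $16c_dh^{d+1}=\mu$. Since $\mu\asymp K_n\eps\lesssim\eps^{3/4}$, we have $h\to0$. Along the subsequence, $\mu h/\eps\asymp(K_n^{d+2}\eps)^{1/(d+1)}\to\infty$. Let $\phi$ be $f^*$ clipped to $[-(1-h),1-h]$. Clipping does not increase the Lipschitz constant, and by symmetry $\cE(\phi)=2\psi(1-h)=\mu h/8$. Dividing the inequality of Proposition \ref{prop:oracle} by $\mu$, we obtain, almost surely for large $n$ in the subsequence,
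\[
\ER\,W^2\le\frac h4+(1-h)^2+\frac{C\eps}\mu\le(1-h)^2+\frac h2\le\Bigl(1-\frac h2\Bigr)^2 .
\]
Thus $\ER\,W\le1-h/2$. Both $\hat f$ and its clipped version are bounded above by $W$, so the excess risk of either is at least $\psi(W)$. By Jensen's inequality,
\[
\ER\,\psi(W)\ge\psi(1-h/2)=c_d(h/2)^{d+2}\asymp(K_n\eps)^{\frac{d+2}{d+1}} .\qedhere
\]
\end{proof}

\end{document}
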